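\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\lU}{\overleftarrow{U}}
\newcommand{\lX}{\overleftarrow{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newenvironment{pf}{\noindent\textbf{Proof.\ \ }}{\quad$\blacksquare$\par\medskip}

\begin{document}

\title{\textbf{Transport in Reservoir Computing via Nested Compact Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A driven system with a random input transports probability measures through its Foias operator. A theorem of Manjunath and Ortega states that, for a compact state space and under stochastic contractivity and uniform continuity hypotheses, this operator has a unique fixed point that depends continuously on the input law, both in the state space and, for stationary inputs, in sequence space. We give a short proof under weaker hypotheses. The Foias operator is itself a continuous driven system on a compact space, and one estimate shows that its iterated images intersect in a single point. Existence, uniqueness, continuity, and stationarity all follow from this fact, with no use of a fixed point theorem or of Kantorovich duality. The original statement has a further clause that identifies the fixed point in sequence space with the law of the output of the filter. We show that this clause is false in general: under its hypotheses, it holds for all stationary inputs exactly when the filter has no memory. We also prove a corrected formula.
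\end{abstract}

\noindent\textbf{Key Words:} reservoir computing, driven system, Foias operator, stochastic contraction, invariant measure, reachable set, Wasserstein distance.

\section{Introduction}

The response of a dynamical system to an external signal can be followed along one trajectory or over a whole ensemble of them. In the first case one asks whether the state eventually forgets its initial value, and in the second whether the distribution of the state forgets the initial distribution. In this paper we use the standard tool for the first question to answer the second.

The systems that we consider are those of {\bf reservoir computing} \cite{Jaeger}. A {\bf driven system} is a map $g:U\times X\to X$ that updates a state $x_t\in X$ with an input $u_t\in U$ by the rule $x_{t+1}=g(u_t,x_t)$. If the input and the state are independent, with laws $\theta$ and $\mu$, the new state has a law $P_g(\theta,\mu)$, and $P_g$ is called the {\bf Foias operator} \cite[Chapter 12]{LM}. Applying $g$ entry by entry gives a driven system $\G$ on sequences, with its own Foias operator $P_\G$. Two questions arise for each operator: {\bf (i)} Does an input law determine a unique invariant measure? {\bf (ii)} Does that measure vary continuously with the input law?

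The main result of Manjunath and Ortega \cite[Theorems 4.15 and 4.16]{MO}\footnote{Our numbering of the results in \cite{MO}, and our comments on them, refer to the arXiv version of September 2022.} answers both questions affirmatively when $X$ is compact, $g$ contracts on average for every input law, and certain uniformity conditions hold. The proof there uses Kantorovich duality to show that $P_g$ contracts the Wasserstein distance, and then applies Banach's theorem. Continuity is treated in two cases, one of them by the Arzel\`a--Ascoli theorem. Each metric hypothesis also has to be transferred from $g$ to $\G$. Seven auxiliary results in \cite[Section 4]{MO} prepare these steps.

We replace all of them by a single assertion: {\it the nested images of the space of probability measures under the iterates of the Foias operator have exactly one point in common}. Any map that commutes with the operator must fix that point, which gives invariance and stationarity. Any invariant measure lies in all the images, which gives uniqueness. The tube lemma gives continuity. The assertion is checked one coordinate at a time, so the state and sequence spaces are covered together. Apart from the compactness of $X$, we need only that $g$ is continuous and contracts on average for the input laws under consideration.

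The ingredients are classical. Nested images give a textbook proof of Edelstein's theorem \cite{Edelstein} on compact spaces. Their semicontinuity in the input, which we reprove in Lemma \ref{lem}, appears in Manjunath \cite{Manjunath} and expresses the principle that the echo state property implies fading memory \cite{Jaeger,OR2}. Feeding the same noise to two copies of a system is standard for iterated random functions \cite{BE,DF}. Our contribution is to apply the nested image argument to the Foias operator itself.

The literature on iterated function systems offers two other routes to results of this kind in the state space. The first combines Wasserstein contraction, Banach's theorem, and a perturbation bound \cite{Hutchinson,Kloeckner,RS}. It yields moduli of continuity, which we do not obtain, but it requires a metric in which the operator contracts and a second estimate for the dependence on the input. The other route passes to weak limits in the fixed point equation (compare \cite{Karr}). The argument closest to ours is of this type and is given by Shafiei, Shorten, and Mare\v{c}ek \cite[Theorem 3.1]{SSM} for finitely many maps. They obtain existence from the Krylov--Bogolyubov theorem, uniqueness from a duality estimate, and continuity from a closed graph. Here these conclusions come from one intersection, and neither the existence theorem nor duality is needed.

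There is one clause of \cite[Theorem 4.16]{MO} that we do not prove, because it is false. Its part (ii) asserts that the fixed point of $P_\G$ is the law of the state sequence whenever each input has a unique solution. This fails already for $g(u,x)=(u+x)/2$. Ortega and Rossmannek \cite{OR1} have pointed out that the Foias operator ignores the dependence between inputs and states, and they study a different operator for that reason. We determine exactly which systems satisfy the clause and give a formula that replaces it.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:reach} contains the only lemma. Subsections \ref{sub:main} and \ref{sub:MO} prove the {\bf existence, uniqueness, and continuity of the invariant measures} (Theorems \ref{thm:main} and \ref{thm:MO}). Subsection \ref{sub:filter}, which is not needed for that proof, deals with the filter. Section \ref{sec:concl} summarizes the results.

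\section{Preliminaries}
\label{sec:prelim}

\noindent{\bf The setup.} Throughout the paper, the {\bf input space} $(U,d_U)$ is Polish and the {\bf state space} $(X,d_X)$ is a non-empty compact metric space of diameter $D$. For a driven system $g:U\times X\to X$ we write $g_u=g(u,\cdot)$, and similarly for other driven systems. We call $g$ {\bf uniformly continuous on the first entry} if $\sup_{x}d_X(g_u(x),g_v(x))\to0$ as $d_U(u,v)\to0$, uniformly in $u$ and $v$.

Products carry the product topology. We write $\mathbb Z^-=\{\ldots,-2,-1\}$ and $\overleftarrow{Y}=Y^{\mathbb Z^-}$, and we denote by $T$ the {\bf time delay}, $(T\by)_t=y_{t-1}$. A sequence $\bx\in\lX$ is a {\bf solution} for $\bu\in\lU$ if
\begin{equation}
\label{eq:sol}
x_t=g(u_{t-1},x_{t-1})\quad\mbox{for all }t\in\mathbb Z^-.
\end{equation}
If each input has exactly one solution $U_g(\bu)$, then $g$ has the {\bf unique solution property (USP)} and $U_g$ is its {\bf filter}. Bi-infinite sequences lead to the same notion, since \eqref{eq:sol} extends solutions uniquely into the future.

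\medskip

\noindent{\bf Weak convergence and Wasserstein distances.} For a Polish space $Y$, let $P(Y)$ be the set of Borel probability measures with the topology of weak convergence. Let $P_1(Y)$ be the subset of measures with finite first moment, and let $W$ be the Wasserstein-1 distance on it. We use three textbook facts.
\begin{description}
\item[(F1)] $P(Y)$ is metrizable, and it is compact if $Y$ is \cite[Chapter II, Theorems 6.2 and 6.4]{Parthasarathy}.
\item[(F2)] The map $(\mu,\nu)\mapsto\mu\otimes\nu$ is weakly continuous \cite[Theorem 2.8]{Billingsley}.
\item[(F3)] Convergence for $W$ implies weak convergence. If the metric of $Y$ is bounded, then $P_1(Y)=P(Y)$ and the converse also holds \cite[Theorem 6.9]{Villani}.
\end{description}
In \cite{MO}, the space $\overleftarrow Y$ has the metric $\sup_{i\geq1}w_i\min\{1,d_Y(y_{-i},z_{-i})\}$, where $1=w_1>w_2>\cdots$ tends to zero. We only use that this metric is bounded, complete, and induces the product topology. The set of {\bf stationary} laws is $P_S(\overleftarrow Y)=\{\Theta\in P(\overleftarrow Y)\mid T_*\Theta=\Theta\}$.

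\medskip

\noindent{\bf Foias operators and stochastic contractions.} Let $g$ be measurable and let $I$ be a non-empty finite or countable set. Define $\G:U^I\times X^I\to X^I$ and its {\bf Foias operator} $P_\G:P(U^I)\times P(X^I)\to P(X^I)$ by
\[
\G(\bu,\bx)_i=g(u_i,x_i),\qquad P_\G(\Theta,M)=\G_*(\Theta\otimes M).
\]
If $I$ has one element we recover $g$ and $P_g$. If $I=\mathbb Z^-$ we obtain the extension to sequence space used in \cite{MO}.

\begin{definition}
Given $\theta\in P(U)$ and $0\le c<1$, the system $g$ is a {\bf $(\theta,c)$-contraction} if
\begin{equation}
\label{eq:contr}
\int_U d_X(g_u(x),g_u(y))\,d\theta(u)\le c\,d_X(x,y)\quad\mbox{for all }x,y\in X.
\end{equation}
We call $\theta$ {\bf contracting} if this holds for some $c<1$.
\end{definition}

\section{Reachable sets of driven systems}
\label{sec:reach}

Let $A$ be a metrizable space, let $K$ be a non-empty compact metrizable space, and let $F:A\times K\to K$ be a continuous driven system. The {\bf reachable set} of an input $\ba\in\overleftarrow A$ is
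\[
R(\ba)=\bigcap_{n\ge1}R_n(\ba),\qquad\mbox{where}\quad R_n(\ba)=F_{a_{-1}}\circ\cdots\circ F_{a_{-n}}(K).
\]

\begin{lemma}
\label{lem}
The set $R(\ba)$ is non-empty for every $\ba$. On the set of inputs for which it consists of a single point $r(\ba)$, the map $r$ is continuous.
\end{lemma}

\begin{pf}
The sets $R_n(\ba)$ are non-empty, compact, and decreasing, so their intersection is non-empty. Let $V\supset R(\ba)$ be open. The compact sets $R_n(\ba)\setminus V$ decrease to the empty set, and hence $R_n(\ba)\subset V$ for some $n$. Thus the continuous map $(\mathbf b,z)\mapsto F_{b_{-1}}\circ\cdots\circ F_{b_{-n}}(z)$ sends $\{\ba\}\times K$ into $V$. By the tube lemma, it sends $O\times K$ into $V$ for some neighborhood $O$ of $\ba$. Therefore $R(\mathbf b)\subset V$ for all $\mathbf b\in O$.
\end{pf}

\section{Invariant measures of stochastically contracting systems}

We now apply Lemma \ref{lem} to a system whose inputs and states are probability measures.

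\subsection{The Foias operator as a driven system}
\label{sub:main}

\begin{theorem}[{\bf Fixed points of the Foias operator}]
\label{thm:main}
Let $g:U\times X\to X$ be continuous, with $U$ Polish and $X$ compact. Let $\mathcal C\subset P(U^I)$ be the set of laws all of whose one-dimensional marginals are contracting. Then:
\begin{description}
\item[(i)] For each $\Theta\in\mathcal C$, the map $P_\G(\Theta,\cdot)$ has a unique fixed point $M_\Theta\in P(X^I)$.
\item[(ii)] The map $\Theta\mapsto M_\Theta$ is weakly continuous on $\mathcal C$.
\item[(iii)] If $I=\mathbb Z^-$ and $\Theta\in\mathcal C$ is stationary, then so is $M_\Theta$.
\end{description}
\end{theorem}

\begin{pf}
By (F1) and (F2), $P_\G$ is a continuous driven system with compact state space $P(X^I)$. Fix $\Theta\in\mathcal C$ and write $Q=P_\G(\Theta,\cdot)$. The reachable set of the constant input $(\ldots,\Theta,\Theta)$ is
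\[
R=\bigcap_{n\ge1}Q^n\big(P(X^I)\big).
\]
It is non-empty by Lemma \ref{lem}, and we claim that it is a single point.

Let $M,M'\in R$ and $n\geq 1$, and write $M=Q^nN$ and $M'=Q^nN'$. Take independent random elements $\bx^0\sim N$, $\by^0\sim N'$, and $\bu^1,\ldots,\bu^n\sim\Theta$, and set
\[
\bx^k=\G(\bu^k,\bx^{k-1}),\qquad \by^k=\G(\bu^k,\by^{k-1}).
\]
Then $\bx^n\sim M$ and $\by^n\sim M'$. Let $c_i<1$ be a constant for the $i$th marginal of $\Theta$ in \eqref{eq:contr}. Since $u_i^k$ is independent of $(x_i^{k-1},y_i^{k-1})$, we have
\begin{equation}
\label{eq:key}
{\rm E}\,d_X(x_i^n,y_i^n)\le c_i\,{\rm E}\,d_X(x_i^{n-1},y_i^{n-1})\le\cdots\le c_i^nD.
\end{equation}
If $f$ depends only on the coordinates in a finite set $J$ and is $1$-Lipschitz in each of them, it follows that $|\int f\,dM-\int f\,dM'|\le D\sum_{i\in J}c_i^n$. Letting $n\to\infty$ shows that $M$ and $M'$ have the same finite-dimensional marginals, so $M=M'$. This proves the claim, and we write $R=\{M_\Theta\}$.

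A self-map of $P(X^I)$ that commutes with $Q$ maps each set $Q^n(P(X^I))$ into itself, and so it fixes $M_\Theta$. This applies to $Q$. Since every fixed point of $Q$ lies in $R$, part {\bf (i)} follows. Part {\bf (ii)} is the continuity statement in Lemma \ref{lem}. Finally, $T\G(\bu,\bx)=\G(T\bu,T\bx)$, so $T_*$ commutes with $Q$ when $T_*\Theta=\Theta$. This gives {\bf (iii)}.
\end{pf}

\subsection{Wasserstein continuity in state and sequence spaces}
\label{sub:MO}

From now on, $\G$ denotes the extension with $I=\mathbb Z^-$. The hypotheses of Theorems 4.15 and 4.16 in \cite{MO} include that $g$ is a $(\theta,c_\theta)$-contraction for every $\theta\in P_1(U)$, together with one of two alternatives:
\begin{description}
\item[(a)] $\sup_\theta c_\theta<1$ and $g$ is uniformly continuous on the first entry.
\item[(b)] $g$ is uniformly continuous.
\end{description}
Taking $\theta=\delta_u$ shows that each $g_u$ is a strict contraction. Consequently
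\[
d_X(g_u(x),g_v(y))\le d_X(g_u(x),g_v(x))+d_X(x,y),
\]
and $g$ is continuous under either alternative. Those hypotheses therefore imply the following one:
\begin{description}
\item[(H)] $g$ is continuous, and the Lipschitz constant $L(u)$ of $g_u$ satisfies $L(u)<1$ for each $u\in U$.
\end{description}
The next statement hence contains \cite[Theorem 4.15 and Theorem 4.16(i)]{MO}.

\begin{theorem}[{\bf Fixed points of $P_g$ and $P_\G$}]
\label{thm:MO}
Let $U$ be Polish, let $X$ be compact, and assume {\bf (H)}. Then:
\begin{description}
\item[(i)] For each $\theta\in P(U)$, the map $P_g(\theta,\cdot)$ has a unique fixed point $S_g(\theta)\in P_1(X)$. The map $S_g:P_1(U)\to P_1(X)$ is continuous for the Wasserstein-1 distances.
\item[(ii)] For each $\Theta\in P_S(\lU)$, the map $P_\G(\Theta,\cdot)$ has a unique fixed point $S_\G(\Theta)\in P_1(\lX)$, and this fixed point is stationary. The map $S_\G:P_S(\lU)\to P_S(\lX)$ is continuous for the Wasserstein-1 distances.
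\end{description}
\end{theorem}

\begin{pf}
The function $L$ is a supremum of continuous functions, so it is lower semicontinuous and hence Borel. Every $\theta\in P(U)$ then satisfies \eqref{eq:contr} with $c=\int L\,d\theta<1$. Apply Theorem \ref{thm:main} with $I$ a single point and with $I=\mathbb Z^-$. Since the metrics of $X$ and $\lX$ are bounded, (F3) turns weak continuity into Wasserstein continuity.
\end{pf}

\begin{remark}
Theorem \ref{thm:main} also covers systems for which only some laws are contracting. For $g(u,x)=ux$ on $U=X=[0,1]$, considered in \cite[Remark 4.2]{MO}, the map $g_1$ is the identity and {\bf (H)} fails. Nevertheless, every $\theta\neq\delta_1$ is contracting.
\end{remark}

\begin{remark}
There is a reason to keep the coordinates separate in \eqref{eq:key}. Contrary to \cite[Proposition 4.7]{MO}, the contraction constant of $g$ need not pass to $\G$ in the weighted supremum metric. Take $U=\{0,1\}$, $X=[0,1]$, $g(u,x)=ux/2$, and $\theta$ uniform, so that $g$ is a $(\theta,1/4)$-contraction. The constant sequences $\mathbf 0$ and $\mathbf 1$ are at distance $1$. If $\bu$ has independent entries with law $\theta$, the expected distance between their images under $\G_\bu$ is ${\rm E}\sup_i w_iu_{-i}/2\ge 1/4+w_2/8>1/4$.
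\end{remark}

\subsection{The fixed points and the filter}
\label{sub:filter}

The remaining clause, \cite[Theorem 4.16(ii)]{MO}, asserts that if $g$ also has the USP then
\begin{equation}
\label{eq:claim}
S_\G(\Theta)=U_{g\,*}\Theta\quad\mbox{for all }\Theta\in P_S(\lU).
\end{equation}
The argument given there replaces the joint law of $\bu$ and $U_g(\bu)$ by the product of its marginals. To test \eqref{eq:claim}, write $\theta^\infty$ for the law of a sequence of independent entries with law $\theta$. Since $P_\G(\theta^\infty,\mu^\infty)=P_g(\theta,\mu)^\infty$, the uniqueness in Theorem \ref{thm:MO} gives
\begin{equation}
\label{eq:iid}
S_\G(\theta^\infty)=S_g(\theta)^\infty.
\end{equation}

\begin{example}[{\bf The identity \eqref{eq:claim} can fail}]
Let $U=X=[0,1]$ and $g(u,x)=(u+x)/2$. This system is a $(\theta,1/2)$-contraction for every $\theta$ and satisfies both {\bf (a)} and {\bf (b)}. It has the USP, with the continuous, causal, and time-invariant filter $U_g(\bu)_t=\sum_{k\ge1}2^{-k}u_{t-k}$. For $\theta=(\delta_0+\delta_1)/2$, the fixed point $S_g(\theta)$ is the Lebesgue measure. The event $2x_{-1}-x_{-2}\in\{0,1\}$ has probability one under $U_{g\,*}\theta^\infty$. By \eqref{eq:iid}, it has probability zero under $S_\G(\theta^\infty)$. The two sides of \eqref{eq:claim} are thus mutually singular.
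\end{example}

Both measures can be expressed through the map $r$ of Lemma \ref{lem}, now applied to $F=g$. The filter evaluates $r$ along the past of one input sequence, whereas the fixed point evaluates it across independent copies of that sequence. The proof is by backward iteration, as in \cite{Letac,Elton,DF}, and does not require the USP. See \cite{MJ} for a related almost sure echo state property.

\begin{proposition}
\label{prop:filter}
Let $U$ be Polish, let $X$ be compact, and assume {\bf (H)}. Let $E$ be the Borel set of all $\bu\in\lU$ with $\liminf_{t\to-\infty}L(u_t)<1$. Then:
\begin{description}
\item[(i)] $\Theta(E)=1$ for every $\Theta\in P_S(\lU)$. The map $r$ is defined and continuous on $E$, and each $\bu\in E$ has exactly one solution, namely $U_g(\bu)_t=r(\ldots,u_{t-2},u_{t-1})$.
\item[(ii)] The map $\Theta\mapsto U_{g\,*}\Theta$ sends $P_S(\lU)$ into $P_S(\lX)$ and is continuous for the Wasserstein-1 distances.
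\item[(iii)] If $\bu^1,\bu^2,\ldots$ are independent with law $\Theta\in P_S(\lU)$, then $S_\G(\Theta)$ is the law of the sequence $\big(r(\ldots,u_t^2,u_t^1)\big)_{t\in\mathbb Z^-}$.
\end{description}
In particular, for $\Theta=\theta^\infty$ the two sides of \eqref{eq:claim} have the same one-dimensional marginals.
\end{proposition}

\begin{pf}
{\bf (i)} Let $\theta$ be the common marginal of $\Theta$. For $b<1$, the reverse Fatou lemma gives
\[
\Theta(E)\ge\Theta\big(L(u_t)\le b\mbox{ for infinitely many }t\big)\ge\theta(L\le b),
\]
and the right-hand side tends to $1$ as $b\uparrow1$. For $\bu\in E$ we have
\begin{equation}
\label{eq:diam}
\operatorname{diam}R_n(\bu)\le D\,L(u_{-1})\cdots L(u_{-n})\longrightarrow0.
\end{equation}
By Lemma \ref{lem}, $r$ is defined and continuous on $E$. Since $T(E)\subset E$ and $g_{u_{-1}}(R(T\bu))\subset R(\bu)$, the stated formula defines a solution. It is the only one, because any solution satisfies $x_t\in R(\ldots,u_{t-2},u_{t-1})$.

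{\bf (ii)} On $E$, the map $U_g$ is continuous and commutes with $T$, so it preserves stationarity. Let $\Theta_k\to\Theta$ in $P_S(\lU)$ and let $V\subset\lX$ be open. Choose an open set $O\subset\lU$ with $\{\bu\in E\mid U_g(\bu)\in V\}=O\cap E$. Since all these laws give $E$ full measure,
\[
\liminf_k U_{g\,*}\Theta_k(V)=\liminf_k\Theta_k(O)\ge\Theta(O)=U_{g\,*}\Theta(V).
\]
The portmanteau theorem and (F3) give the claim.

{\bf (iii)} Let $\by\sim S_\G(\Theta)$ be independent of the $\bu^k$. By invariance, $\G_{\bu^1}\circ\cdots\circ\G_{\bu^n}(\by)$ has law $S_\G(\Theta)$ for every $n$. Its entry at time $t$ lies in $R_n(\ldots,u_t^2,u_t^1)$. The sequence $(\ldots,u_t^2,u_t^1)$ has law $\theta^\infty$, so it belongs to $E$ almost surely. By \eqref{eq:diam}, that entry converges almost surely to $r(\ldots,u_t^2,u_t^1)$. The limit sequence therefore also has law $S_\G(\Theta)$.
\end{pf}

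Under {\bf (H)}, the point $p(u)=r(\ldots,u,u)$ is the fixed point of the contraction $g_u$ and depends continuously on $u$. Our last result shows that \eqref{eq:claim} holds precisely when the state remembers nothing but the latest input.

\begin{theorem}[{\bf Memoryless filters}]
Let $U$ be Polish, let $X$ be compact, and assume {\bf (H)} and the USP. Then \eqref{eq:claim} holds if and only if $U_g(\bu)_t=p(u_{t-1})$ for all $\bu\in\lU$ and $t\in\mathbb Z^-$.
\end{theorem}

\begin{pf}
By \eqref{eq:sol} and the USP, the filter has the stated form if and only if
\begin{equation}
\label{eq:nomem}
g_u(p(v))=p(u)\quad\mbox{for all }u,v\in U.
\end{equation}
Assume \eqref{eq:nomem} and let $\mathbf p:\lU\to\lX$ apply $p$ to each entry. Then $U_g=\mathbf p\circ T$, so $U_{g\,*}\Theta=\mathbf p_*\Theta$ for stationary $\Theta$. This measure is fixed by $P_\G(\Theta,\cdot)$ because $\G(\bu,\mathbf p(\mathbf v))=\mathbf p(\bu)$. Hence \eqref{eq:claim} holds.

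Conversely, assume \eqref{eq:claim} and fix $u,v\in U$. Let $\theta=(\delta_u+\delta_v)/2$ and let $\Sigma$ be the support of $S_g(\theta)$. The contractions $g_u$ and $g_v$ map the non-empty closed set $\Sigma$ into itself, so it contains $p(u)$ and $p(v)$. Under $U_{g\,*}\theta^\infty$, the pair $(x_{-2},x_{-1})$ lies almost surely in the union of the graphs of $g_u$ and $g_v$, which is closed. By \eqref{eq:claim} and \eqref{eq:iid}, this union contains $\Sigma\times\Sigma$, and in particular the point $(p(v),p(u))$. Thus $p(u)=g_u(p(v))$ or $p(u)=g_v(p(v))=p(v)$. In both cases \eqref{eq:nomem} holds.
\end{pf}

\section{Conclusions}
\label{sec:concl}

For a continuous driven system with compact state space, and for input laws with contracting marginals, the {\bf existence}, {\bf uniqueness}, and {\bf continuity} of the invariant measure follow from the fact that a reachable set of the Foias operator is a single point. Contractivity enters only through the estimate \eqref{eq:key}, and the same proof serves in the state and sequence spaces.

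Under {\bf (H)}, the invariant measure in sequence space and the law of the solution both depend continuously on a stationary input law, but in general they are different measures. When the USP also holds, they agree for all stationary inputs exactly when the filter is memoryless.

\end{document}
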